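# Strategy-proof Market Segmentation with Continuous Valuations: Consumer Gains Need a Switching Cost of About $N^{-2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure-strategy equilibria of a complete-information game in which $N$ consumers sort themselves into any number of market segments and a monopolist prices each segment. Valuations are independent draws from a smooth positive density on a compact interval bounded away from zero. The monopoly price is unique, interior and nondegenerate. Under any vanishing switching cost, equilibrium profit converges to the uniform monopoly profit. Whether consumers can gain depends on how fast the cost vanishes. If it is $o(N^{-2/3})$, and in particular if switching is free, all prices in all equilibria converge to the uniform monopoly price. If it is of larger order than $(\log N/N)^{2/3}$, some equilibria give consumers a gain bounded away from zero. When marginal revenue has negative slope up to the monopoly price, these equilibria approximate every outcome up to the buyer-optimal one.

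## 1 Introduction

A regulator concerned about price discrimination can ban it, or can let consumers move between the segments that the seller prices. Kuang, Li, Liu and Yu (2026), henceforth KLLY, make a case for the second policy. With a continuum of consumers and finitely many valuations, free mobility holds the seller to the uniform monopoly profit and harms no consumer. It can also deliver any consumer surplus up to the buyer-optimal level. Discounts survive because a single entrant would tip the price upward.

KLLY base this argument on a game with finitely many consumers, and they leave continuous valuations as an open question. *When no two consumers have the same valuation, can mobility still do better than a ban?*

We answer this question in their finite game. We draw the $N$ valuations from a smooth density on a positive compact interval, with a unique, interior and nondegenerate monopoly price. The number of segments is unrestricted. A segmentation is strategy-proof if no consumer gains more than a switching cost $c$ by moving, taking into account her effect on the price.

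Our main result separates protection from gains. Protection is robust: for any vanishing $c$, profit converges to the uniform monopoly profit and no consumer loses in the limit. The gains have a threshold.

- If $c=o(N^{-2/3})$, every price in every strategy-proof segmentation converges to the monopoly price. Free mobility is then asymptotically equivalent to a ban.
- If $c\gg(\log N/N)^{2/3}$, gains of constant size are attainable. With concave revenue below the monopoly price, the whole range found by KLLY returns.

The two rates differ by a factor $(\log N)^{2/3}$. A small friction is thus necessary for consumers to benefit from mobility.

The exponent comes from two opposing requirements. First, a discount of fixed size forces the existence of roughly $N^{1/3}$ consumers who have zero surplus and well-separated valuations. Each would like to enter the cheaper segments. Second, a segment deters such a consumer only if it has a member of nearly the same valuation who meets a tight arithmetic condition. A large family of segments can arrange this at only about $Nc$ valuations. The two requirements are compatible only when $Nc$ is at least of order $N^{1/3}$.

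The paper relates to two literatures. The first concerns the welfare effects of segmentation and how segmentations arise. Bergemann, Brooks and Morris (2015) characterize the outcomes of all segmentations, and the segments we construct approximate their equal-revenue markets. Haghpanah and Siegel (2022) support a buyer-optimal segmentation by cooperative stability. Ali, Lewis and Vasserman (2023) and Ali, Kleiner and Zhang (2026) generate segmentations through hard evidence. The closest work is KLLY, from whom we take the game, the switching cost and the idea of testing a segmentation against its zero-surplus consumers. Part (i) of our theorem adapts their argument and removes their restriction on the number of segments. To our knowledge, parts (ii) and (iii) have no earlier counterpart.

The second literature compares large finite games with their continuum versions (Bagnoli, Salant and Swierzbinski, 1989; Levine and Pesendorfer, 1995). There, noise in observation can remove an individual's influence. Here the seller observes every segment exactly, and the obstruction is combinatorial. Our proofs borrow the first-moment bound for increasing subsequences (Hammersley, 1972), the balance of curvature against sampling noise in cube-root asymptotics (Kim and Pollard, 1990), and the concave interpolation of an empirical distribution (Kiefer and Wolfowitz, 1976).

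Section 2 sets out the model. Section 3 states and proves the main result. Section 4 derives the equilibrium price distribution and revisits finite valuations, and Section 5 concludes. Three technical lemmas are proved in the Appendix.

## 2 Model

A monopolist with zero cost faces $N$ consumers with unit demand. Valuations are independent draws from a distribution $F$ on $[a,b]$, where $0<a<b$. The realized valuations are commonly known. Write $r(p)=p(1-F(p))$.

**Assumption.** $F$ has a positive, continuously differentiable density $f$ on $[a,b]$. The function $r$ has a unique maximizer $v^*\in(a,b)$, and $r''(v^*)<0$.

**Timeline.** Consumers first choose segments, which partitions them into nonempty markets $X_1,\dots,X_m$. The number $m$ is unrestricted. The producer then posts one price in each market, and a consumer buys if her valuation is at least her price.

**Producer's Strategies.** Almost surely, no two valuations have a rational ratio. We therefore identify a consumer with her valuation. For a market $X$, let $D_X(q)=\#\{v\in X:v\ge q\}$. The revenue $qD_X(q)$ has a unique maximizer $\phi(X)$, which is a member of $X$. The producer charges this price.

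We write $D_i=D_{X_i}$, and $D$ for the demand of the whole population. Market $X_i$ has price $p_i=\phi(X_i)$, number of buyers $n_i=D_i(p_i)$ and profit $R_i=p_in_i$. Unless stated otherwise, markets are labeled so that $p_1<\dots<p_m$.

**Payoffs.** Let $\pi$ and $u$ be producer and consumer surplus per capita. Put

$$W(x)=\int_x^b v\,dF(v),\qquad \pi^*=r(v^*),\qquad u^*=W(v^*)-\pi^*,\qquad \overline w=W(a).$$

The uniform monopoly outcome is $(\pi^*,u^*)$ and the buyer-optimal outcome is $(\pi^*,\overline w-\pi^*)$.

**Solution Concept.**

**Definition 1.** A segmentation is *$c$-strategy-proof* if, for all $i\ne j$ and all $v\in X_i$,

$$\big(v-\phi(X_j\cup\{v\})\big)^+\le (v-p_i)^++c .$$

Opening a new market yields zero surplus, so that deviation can be ignored. For $c=0$ this is pure Nash equilibrium, as in Section 4.4 of KLLY. The unsegmented market is always strategy-proof, and raising $c$ enlarges the set of strategy-proof segmentations.

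## 3 The Main Result and the Proof

Let $\underline p=\inf\{p\in[a,v^*]:r''<0\text{ on }[p,v^*]\}$, so that $\underline p<v^*$. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1.** *Let $c=c_N\to0$ and fix $\eta>0$. Each of the following holds with high probability.*

*(i) Every $c$-strategy-proof segmentation satisfies $|\pi-\pi^*|<\eta$, $|p_m-v^*|<\eta$ and $u^*-\eta<u<\overline w-\pi^*+\eta$.*

*(ii) If $cN^{2/3}\to0$, then in every $c$-strategy-proof segmentation all prices are within $\eta$ of $v^*$, and $|u-u^*|<\eta$.*

*(iii) If $c\,(N/\log N)^{2/3}\to\infty$, then for any fixed $x\in[\underline p,v^*]$ some $c$-strategy-proof segmentation satisfies $|u-(W(x)-\pi^*)|<\eta$.*

Suppose that $r''<0$ on $[a,v^*]$. The set of strategy-proof outcomes then converges in probability, in Hausdorff distance, to the point $(\pi^*,u^*)$ in case (ii). It converges to the whole segment $\{\pi^*\}\times[u^*,\overline w-\pi^*]$ in case (iii).

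For example, let valuations be uniform on $[1,3]$, so that $v^*=3/2$. With free switching, consumer surplus converges to $9/16$ in every equilibrium. With $c=N^{-0.6}$, every level in $[9/16,7/8]$ is a limit of equilibria.

**Conventions.** The positive constants $C$ and $\kappa$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $F$ and on fixed parameters such as $\eta$ and $x$. All estimates are uniform over segmentations.

Let $\#I$ be the number of consumers in an interval $I$. Bernstein's inequality and a union bound over a grid of mesh $1/N$ show that, with high probability,

$$|\#I-NF(I)|\le C\big(\sqrt{N|I|\log N}+\log N\big)\quad\text{for all intervals } I\subseteq[a,b].\tag{1}$$

We work on this event and take $N$ large.

### Proof for Necessity

We prove (i) and (ii). Since raising $c$ only adds segmentations, we may assume $c\ge N^{-3/4}$.

Consider a market $X$ with price $p$, $n$ buyers and profit $R$. Define

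$$g(q)=q\,(D_X(q)+1),\qquad G(q)=\max_{p\le q'\le q}g(q')\quad\text{for } q\in[p,b].$$

Thus $g(q)$ is the revenue at price $q$ after one more buyer arrives. Call $q\in[p,b]$ a *record* if $g(q)=G(q)$. A record that is a member of $X$ is an *anchor*, and its *score* is its value of $g$. Scores are nondecreasing in the anchor's valuation.

**Lemma 1.** *(a) An outsider $v>p$ who joins $X$ is charged the maximizer of $g$ on $[p,v]$.*

*(b) We have $R\le G\le R+b$, and there is no record in $(p,p+p/n)$.*

*(c) If $q$ is a record, so is every point from $q$ up to the first member at or above $q$, or up to $b$ if there is none. The records have total length at most $b^2/R$.*

*Proof.* After entry, a price $q\le v$ earns $g(q)$ and a higher price earns at most $R$. Also $g(q)\le R+q$ and $g(p)=R+p$. This gives (a) and the bounds on $G$. For $q\in(p,p+p/n)$ we have $g(q)\le qn<g(p)$.

Between members, $g$ is linear and increasing, which gives the first claim in (c). On an interval of records, $G$ has slope $g(q)/q\ge R/b$. Its total increase is at most $b$. ∎

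Fix a $c$-strategy-proof segmentation. Let $Z$ be the set of consumers with zero surplus. It consists of the prices and the non-buyers, and $\max Z=p_m$. A consumer $z\in Z$ with $z>p_i$ is not in $X_i$, so Lemma 1(a) gives the following finite form of KLLY's indifference condition.

**Record Condition.** If $z\in Z$ and $p_i\le z$, then $g_i$ attains the value $G_i(z)$ at a record in $[z-c,z]$.

**Lemma 2.** *The set $Z$ misses every interval $(p_i+c,\,p_i+p_i/n_i)$, and $m=O(N\sqrt c)$. For every $z\in Z$,*

$$\sum_{p_i\le z}\big(G_i(z)-g_i(z)\big)=O(Nc),\qquad \sum_{p_i\le z}\big(R_i-zD_i(z)\big)=O(N\sqrt c),\tag{2}$$

*and all summands are nonnegative.*

*Proof.* The first claim follows from the record condition and Lemma 1(b).

At most $N\sqrt c$ markets have more than $c^{-1/2}$ buyers. If $p$ is the price of any other market, no price lies in $(p+c,p+a\sqrt c)$. The prices of these other markets can therefore be covered greedily by $O(c^{-1/2})$ intervals of length $c$. Each interval contains $O(Nc)$ consumers, and distinct markets have distinct prices. Hence $m=O(N\sqrt c)$.

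The record condition gives $G_i(z)-g_i(z)\le b\,\#(X_i\cap[z-c,z))$. Summing proves the first estimate. The second follows from $R_i-zD_i(z)\le G_i(z)-g_i(z)+b$. ∎

**Proof of (i).** Taking $z=p_m$ in (2) gives $\pi\le r(p_m)+o(1)$. The producer could charge $v^*$ everywhere, so $\pi\ge\pi^*-o(1)$. Hence $\pi\to\pi^*$, and $p_m\to v^*$ by uniqueness of $v^*$. No price exceeds $p_m$, so $u\ge u^*-o(1)$. Finally, $\pi+u\le\overline w+o(1)$. ∎

Part (ii) needs three more lemmas. A *gap* is an interval $(z,z')$ between consecutive points of $Z$. Define

$$\gamma(z,z')=\sum_{p_i\le z}\big(G_i(z')-G_i(z)\big).$$

Each $G_i$ increases by at most $b$, so

$$\sum_{\text{gaps}}\gamma(z,z')\le bm=O(N\sqrt c).\tag{3}$$

**Lemma 3.** *On a gap $(z,z')$, the function $qD(q)$ exceeds its chord between $z$ and $z'$ by at most $\gamma(z,z')+O(Nc)$.*

*Proof.* All sums are over markets with $p_i\le z$. A consumer in the gap has positive surplus. Her price is therefore a point of $Z$ below her valuation, and she belongs to one of these markets. It follows that $D(q)-\sum(D_i(q)+1)$ is constant on $(z,z']$ and differs from that constant by at most one at $z$. So $qD(q)-\sum g_i(q)$ is linear on $[z,z']$, up to an error of at most $b$.

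Throughout the gap, $\sum g_i\le\sum G_i(z')$. At both endpoints, $\sum g_i\ge\sum G_i(z)-O(Nc)$ by (2). ∎

The next lemma says that anchors are scarce. It applies simultaneously to all subsets of the population.

**Lemma 4.** *Each of the following holds with high probability.*

*(a) Every market with profit at least $1$ has $O(\sqrt N)$ anchors.*

*(b) Fix $B>0$ and let $L=L_N$ satisfy $L/(Nc)\to\infty$. There do not exist $\lceil\log N\rceil$ disjoint markets, each with profit at least $1/(Bc)$, and $L$ disjoint intervals, each of length at most $Bc$, such that every one of these markets has an anchor in every one of these intervals.*

*Proof.* See Appendix A. ∎

Let $\rho(x)=\sum_{p_i\le x}R_i$ be the profit earned at prices up to $x$.

**Lemma 5.** *Suppose $\theta:=c\sqrt N\to0$. Fix $\eta>0$ and $\alpha<v^*$ with $r''<0$ on $[\alpha,v^*]$. With high probability, whenever some $z_0\in Z$ satisfies $\max\{\alpha,p_1\}\le z_0\le v^*-2\eta$:*

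*(a) every gap above $z_0$ has length $O(c^{1/4})$;*

*(b) $Z$ has $O(N\theta)$ points above $p_1$;*

*(c) $\rho(x)=Nx^2f(x)+O(N\sqrt\theta)$ for all $x\in[z_0+\eta,v^*-\eta]$.*

*Proof.* See Appendix B. ∎

**Proof of (ii).** Write $c=\varepsilon N^{-2/3}$ with $\varepsilon\to0$. We may assume $\varepsilon\ge1/\log N$. Shrink $\eta$ so that $r''\le-\kappa$ on $[v^*-\eta,v^*+\eta]\subset(a,b)$. We derive a contradiction from $p_1\le v^*-\eta$. Since $\eta$ is arbitrary, this and (i) give both claims in (ii).

*Step 1: $Z$ has a point in the concave region.* Let $\beta=\pi^*-\max_{q\le v^*-\eta}r(q)>0$. Choose $\eta'\in(0,\eta/2)$ such that $r\ge\pi^*-\beta/2$ and $r'\le\beta/(4b)$ on $[v^*-2\eta',v^*+\eta']$.

Suppose $Z$ misses $(v^*-\eta,v^*-\eta')$. By (i), there is then a gap with $z\le v^*-\eta$ and $|z'-v^*|\le\eta'$. The chord of $r$ over this gap has slope at least $\beta/(2b)$. At $z'-\eta'$, the function $r$ therefore exceeds the chord by at least $\eta'\beta/(4b)$. Since $qD(q)=Nr(q)+o(N)$ uniformly, this contradicts Lemma 3 and (3).

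So Lemma 5 applies with $\alpha=v^*-\eta$ and with $\eta'/5$ in place of $\eta$. Let $J=[v^*-4\eta'/5,\,v^*-\eta'/5]$. Gaps meeting $J$ have length $O(N^{-1/6})$, and

$$\rho(x)=Nx^2f(x)+O(N^{11/12})\quad\text{on }J.\tag{4}$$

Let $J_1$ and $J_2$ be the left and right halves of $J$, each open on the left.

*Step 2: $Z$ has many separated points.* Put $\Delta=\varepsilon^{-1/2}N^{-1/3}$ and $E(q)=qD(q)-Nr(q)$. For fixed $x$ and $d$,

$$\mathbb E\sup_{q\in[a,b],\ |q-x|\le d}\big(E(q)-E(x)\big)^2\le CNd .$$

To see this, write $E(q)=qY(q)$, so that $|E(q)-E(x)|\le b|Y(q)-Y(x)|+|q-x||Y(x)|$ and $\mathbb E\,Y(x)^2\le N$. For the first term, condition on the number of consumers within $d$ of $x$, which has mean and variance $O(Nd)$. Then apply the inequality $\Pr(\sup|\hat F_n-F|>s)\le Ce^{-2ns^2}$ of Dvoretzky, Kiefer and Wolfowitz (1956) to the conditional distribution.

Call $x\in J$ *rough* if, for some $d\ge\Delta$, the oscillation of $E$ within distance $d$ of $x$ exceeds $\kappa Nd^2/16$. By Chebyshev's inequality at the scales $2^k\Delta$, this has probability at most

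$$\sum_{k\ge0}\frac{C}{N(2^k\Delta)^3}=O(\varepsilon^{3/2}).$$

So with high probability the rough points have measure $o(1)$. This event does not depend on the segmentation.

Take a gap of length $d\ge\Delta$ that contains a non-rough point of $J$. At its midpoint, $Nr$ exceeds its chord by at least $\kappa Nd^2/8$. Hence $qD(q)$ exceeds its chord by at least $\kappa Nd^2/16$. Since $c=o(\Delta^2)$, Lemma 3 gives $\gamma\ge\kappa Nd\Delta/32$ for this gap. By (3), such gaps have total length $O(\sqrt c/\Delta)=O(\varepsilon)$.

Thus all of $J$, except a set of measure $o(1)$, is within $\Delta$ of $Z$. We can therefore choose $z_1<\dots<z_L$ in $Z\cap J_2$, at least $\Delta$ apart, with $L=\lfloor|J_2|/(5\Delta)\rfloor$. Note that

$$L/(Nc)\asymp\varepsilon^{-1/2}\to\infty .$$

*Step 3: many markets priced in $J_1$ are large.* We have $(x^2f(x))'=-xr''(x)>0$ on $J$. By (4), the markets priced in $J_1$ earn a total of order $N$, and each earns $O(N^{11/12})$. Their profits also tend to infinity uniformly, because $Z$ misses $(p_i+c,p_i+p_i/n_i)$ while gaps are short. Order these profits as $R_{(1)}\ge R_{(2)}\ge\cdots$.

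For such a market $X_i$ and each $l$, take a record in $[z_l-c,z_l]$. Let $w_{il}$ be the first member at or above that record, or $b$ if there is none. Put $e_{il}=\min\{(w_{il}-z_l)^+,\Delta\}$. If $e_{il}<\Delta$, then $w_{il}$ is an anchor in $[z_l-c,z_l+e_{il}]$. The intervals $(z_l,z_l+e_{il})$ are disjoint and consist of records, so Lemma 1(c) gives

$$\sum_l e_{il}\le b^2/R_i.\tag{5}$$

Consider the $j$ most profitable of these markets. Averaging (5), we find an $l$ for which at least $j/2$ of them have

$$e_{il}\le e:=\frac{2b^2}{LR_{(j)}}<\Delta .$$

Their anchors are distinct consumers in $[z_l-c,z_l+e]$, so $j/2\le C_1N(c+e)$ for a constant $C_1$. For $j\ge j_0:=\lceil4C_1Nc\rceil$, this gives $R_{(j)}=O(N/(Lj))$. The markets ranked after $j_0$ therefore earn $O(N\log N/L)=o(N)$ in total.

So the first $j_0$ markets earn at least $\kappa'N$ for some constant $\kappa'>0$. At least $\kappa'N/2$ of this comes from markets with profit at least $\kappa'N/(2j_0)\asymp1/c$. Each earns $O(N^{11/12})$, so there are more than $\lceil\log N\rceil$ of them.

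*Step 4: contradiction.* For these markets, (5) gives $e_{il}\le Cc<\Delta$ for every $l$. Each of them therefore has an anchor in each of the $L$ disjoint intervals $[z_l-c,z_l+Cc]$. This contradicts Lemma 4(b). ∎

### Proof for Sufficiency

We prove (iii). By continuity of $W$, it suffices to treat $x\in(\underline p,v^*)$. The construction is deterministic given (1).

All markets will earn almost the same profit $t$. In an equal-revenue market with profit $t$, the $k$-th highest member has valuation $t/k$. We place most members slightly below this benchmark, so that they never determine a price. A few members, chosen precisely, serve as anchors.

**Scales.** Let $h=(\log N/N)^{1/3}$. Choose integers $\omega\to\infty$ with $\omega\le\log N$ and $\omega^4h^2=o(c)$. Put

$$k_0=\lceil\omega^{-3}h^{-2}\rceil,\qquad m=\lfloor D(v^*)/k_0\rfloor .$$

Let $t$ be $k_0+3$ times the $(mk_0)$-th highest valuation. By (1), that valuation is $v^*+O(k_0/N)=v^*+o(h)$.

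The *position* of consumer $v$ is $t/v$. Let $M(y)$ count the consumers with position at most $y$, so that $M(k_0+3)=mk_0$. Put $\nu=N/t$. Every interval of positions of length $1/2$ or $1$ inside $[t/b,t/a]$ holds $\asymp\nu$ consumers.

Let $T=\lceil\omega ht\rceil$ and $k_l=k_0+lT$. Let $L$ now denote the largest index with $k_L\le t/x$, and put $K=k_L+\omega$. Then

$$m\asymp\nu\asymp\omega^3Nh^2,\qquad \nu h\asymp\omega^3\log N,\qquad T\asymp\frac1{\omega^2h},\qquad L\asymp\frac1{\omega h}.$$

In particular, $\omega=o(T)$, and both $T$ and $L$ are $o(\nu)$.

Define $H(k)=mk$ for $0\le k\le k_0$, and put $\mu_0=m$. For $l=1,\dots,L$, extend $H$ linearly over $[k_{l-1},k_l]$ with the integer slope

$$\mu_l=\left\lfloor\frac{M(k_l+3)-H(k_{l-1})}{T}\right\rfloor .$$

Continue with slope $\mu_L$ up to $K$.

**Lemma 6.** *(a) We have $\mu_L>0$, and $\mu_l-\mu_{l+1}\asymp\omega^4\log N$ for $0\le l<L$.*

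*(b) We have $H(k)\ge M(k+3)-o(\nu)$ for $0\le k\le K$, and $H(k)=M(k+3)+o(\nu)$ for $k_0-4\le k\le K$.*

*Proof.* See Appendix C. ∎

**Step 1: markets and seats.** Create $\mu_l-\mu_{l+1}$ markets of *level* $l$ for each $0\le l<L$, and $\mu_L$ markets of level $L$. Number them $j=0,\dots,m-1$ in order of level, and set

$$\sigma_j=j\bmod L,\qquad d_j=1+(\lfloor j/L\rfloor\bmod\omega).$$

A market $j$ of level $l<L$ has $n_j=k_l$ and has seats of ranks $1,\dots,n_j$. A market $j$ of level $L$ has $n_j=k_L+d_j$ and has seats of ranks $1,\dots,K$. Its seats of rank above $n_j$ are *temporary*. Exactly $H(k)$ seats have rank at most $k$.

A market $j$ of level $l$ has one *anchor seat* for each *stage* $i=0,\dots,l$. Its rank is $k_i+d_j$ if $i<l$, and $n_j$ if $i=l$. Anchor ranks within a market differ by at least $T-\omega$.

**Step 2: filling the anchor seats.** Let $\delta=a^2T/(8t)$. Fill the stage-$i$ anchor seat of market $j$, of rank $k$, with a consumer $w$ such that

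$$(\sigma_j+L-i)\,\delta<(k+1)w-t<(\sigma_j+L-i+1)\,\delta.\tag{6}$$

Since $2L\delta\le a/4$, this consumer has position in $(k+\tfrac34,k+1)$.

Distinct consumers can be used for all these seats. Condition (6) describes an interval of valuations of length $\delta/(k+1)$, which holds $\asymp\omega^4\log N$ consumers by (1). Different pairs $(k,\sigma_j)$ give disjoint intervals. For a rank $k_i+d$, each pair is requested by at most $\lceil m/(L\omega)\rceil=O(\omega^3\log N)$ markets. For a rank $k_l$ with $l<L$, each pair is requested at most once, because fewer than $L$ markets have level $l$.

The same count shows that each rank carries at most $m/\omega+L=o(\nu)$ anchor seats. For every anchor seat of rank $k$, we can therefore fill seats $k-1$, $k-2$ and $k-3$ of the same market with unused consumers whose positions lie in $(k,k+\tfrac12)$.

**Step 3: filling the other seats.** List the remaining seats by increasing rank and the remaining consumers by increasing position, and match the two lists in order.

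Step 2 fills $o(\nu)$ seats of each rank, always with position minus rank in $(0,4)$. So whenever $|y-k|\le4$, the number of Step 2 seats of rank at most $k$ differs by $o(\nu)$ from the number of Step 2 consumers with position at most $y$. Meanwhile, Lemma 6(b) gives

$$H(k-1)\ge M(k+1)+\kappa\nu\quad\text{for } t/b-1\le k\le K,$$

$$H(k-4)\le M(k)-\kappa\nu\quad\text{for } k_0\le k\le K+4 .$$

No position is below $t/b$. The matching therefore has two properties.

- **(P1)** For $k\le K$, every remaining consumer with position at most $k+1$ gets a seat of rank at most $k-1$. Hence the holder of any non-anchor seat of rank $k$ has position above $k+1$. This last statement also holds for the non-anchor seats of Step 2.
- **(P2)** For $k_0\le k\le K+4$, every remaining seat of rank at most $k-4$ gets a consumer with position at most $k$. In particular, all seats are filled.

Now release the holders of temporary seats. Call the consumers who are still seated *regular*, and all others *leftover*. By (P1), leftover consumers have positions above $k_L+1$.

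Consider an anchor seat of rank $k$ in market $j$. By (P2) and Step 2, the holders of smaller ranks have positions below $k+\tfrac12$. By (P1) and Step 2, the holders of larger ranks have positions above $k+1$. So its holder $w$ has $D_j(w)=k$ exactly, and

$$g_j(w)=(k+1)w>t.\tag{7}$$

By (6), these scores increase with the valuation.

Next consider a holder $v$ of a non-anchor seat, with position $y$. Every member with position at most $y$ has rank at most $y-1$. For non-anchor seats this is (P1). An anchor seat whose holder precedes $v$ has a smaller rank than the seat of $v$, so the bound holds for it too. Therefore

$$g_j(v)\le vy=t.\tag{8}$$

**Step 4: placing the leftover consumers.** Give each market $j$ extra seats of all ranks above $n_j$. Match these seats, by increasing rank, to the leftover consumers, by increasing position.

Let $n=\sum_jn_j$, and take a leftover consumer $v$ with position $y$. Regular positions are below $K+1$, so at most $M(y)-n+O(\omega\nu)$ leftover consumers have position at most $y$. At least $m(y-2-b/a)-n$ extra seats have rank at most $y-1-b/a$. Since $v\le x+o(1)$ and $mt=N\pi^*+o(N)$,

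$$my-M(y)=\frac Nv\big(\pi^*-r(v)\big)+o(N)\ge\kappa N .$$

So $v$ receives a rank $k\le y-1-b/a$. Her position exceeds $n_j+1$, so her valuation is below those of all regular members of her market. Hence $D_j(v)=k$ and

$$g_j(v)=v(k+1)\le t-b.\tag{9}$$

This step does not affect (7) or (8).

**Step 5: prices.** Let market $j$ have level $l$, and let $p_j$ be the holder of its stage-$l$ anchor seat. We check that $p_j$ is the optimal price. It earns $R_j=g_j(p_j)-p_j>t-p_j$. By (8), a holder $v>p_j$ of a non-anchor seat earns at most $t-v<R_j$ as a price. By (9), a leftover member also earns less than $R_j$.

Let $w$ hold the anchor seat of stage $i<l$. The positions of $w$ and $p_j$ differ by at least $(l-i)T/2$. Hence, using (6),

$$w-p_j\ge\frac{a^2(l-i)T}{2t}=4(l-i)\delta>(l-i+1)\delta>g_j(w)-g_j(p_j).$$

So $g_j(w)-w<R_j$. Thus $\phi(X_j)=p_j$, and exactly the regular consumers buy.

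**Step 6: incentives.** Assign to a regular consumer the level of her market, and to a leftover consumer level $L$. For a consumer $v$ of level $l$, the smaller of her valuation and her price is at most $t/k_l$. Suppose she moves to market $j$.

If $v<p_j$, then by (9) no member below $v$ becomes the optimal price. She gets zero surplus.

If $v>p_j$, then by Lemma 1(a), (7) and (8), she pays either $v$ or the highest anchor of market $j$ below $v$. This price exceeds $t/(k_l+\omega+1)$:

- If market $j$ has level at most $l$, then $p_j$ already exceeds this number.
- If market $j$ has a higher level, then $l<L$, and the position of $v$ is below $k_l+1$. The stage-$l$ anchor of market $j$ has position in $(k_l+1,k_l+\omega+1)$, so it lies between $t/(k_l+\omega+1)$ and $v$.

Her gain is therefore at most

$$\frac t{k_l}-\frac t{k_l+\omega+1}=O(\omega/t)=O(\omega^4h^2)=o(c).$$

So the segmentation is $c$-strategy-proof.

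Everyone with position at most $k_L+1$ buys, and no one with position above $K+1$ buys. Both cutoffs correspond to valuations $x+o(1)$, so $\pi+u\to W(x)$. Part (i) gives $\pi\to\pi^*$. This completes the proof of Theorem 1. ∎

## 4 Discussions

### 4.1 The Distribution of Prices

For a range of costs that extends above the threshold, the lowest price determines the limiting distribution of prices paid.

**Proposition 1.** *Suppose $r''<0$ on $[a,v^*]$ and $c=o(N^{-1/2})$. Fix $\eta>0$. With high probability, every $c$-strategy-proof segmentation with $p_1\le v^*-2\eta$ has two properties. All but $o(N)$ consumers above $p_1$ buy. The share of consumers who buy at a price above $x$ is $r'(x)+o(1)$, uniformly for $x\in[p_1+\eta,v^*-\eta]$.*

*Proof.* We may assume $c\ge N^{-3/4}$. Apply Lemma 5 with $z_0=p_1$, $\alpha=a$ and $\eta/2$ in place of $\eta$. Part (b) gives the first claim. For $z\in Z\cap[p_1+\eta/2,v^*-\eta/2]$, parts (b) and (c) and (2) show that the number who buy at a price above $z$ is

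$$D(z)-\sum_{p_i\le z}D_i(z)+o(N)=N(1-F(z))-\frac{\rho(z)}{z}+o(N)=Nr'(z)+o(N).$$

Monotonicity and part (a) extend this to all $x$ in the stated range. ∎

In this range, a discount of fixed size leaves only a vanishing share of consumers paying the highest price, since $r'(v^*)=0$. It also requires an unbounded number of markets, since $r'$ is continuous and strictly decreasing.

In the uniform example with $p_1\to1$, half of the consumers pay approximately $1$. The prices paid by the other half are asymptotically uniform on $[1,3/2]$.

### 4.2 Finitely Many Valuations

Arithmetic can obstruct discounts even with three valuations. Let $\zeta=(1+\sqrt5)/2$, so that $1/\zeta+1/\zeta^2=1$. Let the valuations be $1,\zeta,\zeta^2$, with population shares converging to $0.1,0.2,0.7$. Take $c=0$ and any optimal pricing rule.

**Proposition 2.** *For large $N$, no strategy-proof segmentation of this population sells to a consumer with valuation $1$.*

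*Proof.* In a market priced at most $\zeta$, the top type has share at most $1/\zeta<0.7$. A market priced at $1$ has at most $\zeta<2$ middle consumers per low consumer. So some top consumer and some middle consumer have zero surplus.

Suppose a market with $n\ge1$ members has price $1$. Let $A$ and $B$ be its demands at $\zeta$ and $\zeta^2$. Optimality of the price gives $A\le n/\zeta$ and $B\le n/\zeta^2$. Deterring the two consumers requires $A+1\ge(n+1)/\zeta$ and $B+1\ge(n+1)/\zeta^2$. All four inequalities are strict by irrationality. Adding them in pairs gives $n-1<A+B<n$, which is impossible. ∎

The buyer-optimal outcome is therefore not a limit of finite equilibria in this nongeneric market. Theorem 2(ii) of KLLY, which asserts such convergence, needs an additional hypothesis. Their continuum theorem is unaffected.

## 5 Concluding Remarks

With smoothly distributed valuations, mobility protects consumers under any vanishing switching cost. It can improve on a ban in the limit only if the cost is not too small, and the critical exponent is $2/3$. Since this threshold vanishes, the result also supports the welfare range of KLLY, under concave revenue, as a description of markets with slight frictions.

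Several limits remain. We do not settle costs between the orders $N^{-2/3}$ and $(\log N/N)^{2/3}$. When $\underline p>a$, we construct gains but not the whole range up to the buyer-optimal outcome. Part (iii) is an existence result, since the unsegmented market is always an equilibrium. Finally, the analysis keeps the assumptions of pure strategies and complete information.

## Appendix A. Proof of Lemma 4

Consider a market with profit $R\ge1$ and anchors $w_1<\dots<w_L$. Put $\tau=\lfloor R\rfloor\le bN$ and $k_l=D_X(w_l)+1$. The integers $k_l$ strictly decrease, and

$$\tau\le k_1w_1\le\dots\le k_Lw_L\le\tau+b+1.\tag{10}$$

Fix $\tau$, the integers $k_l$ and the identities of the $L$ consumers. The variables $k_lw_l$ are then independent, with densities at most $\max f/k_l$. So (10) has probability at most

$$\frac{C^L}{L!}\prod_l\frac1{k_l}.\tag{11}$$

(a) Each $k_l$ lies in $[\tau/b,(\tau+b+1)/a]$, and the reciprocals of the integers in this range sum to $O(1)$. The sum of $\prod_l1/k_l$ over decreasing sequences is thus at most $C^L/L!$. There are at most $bN$ values of $\tau$ and $N^L$ choices of consumers. So the probability that some market has $L$ anchors is at most

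$$bN\,\frac{(CN)^L}{(L!)^2}\le bN\left(\frac{Ce^2N}{L^2}\right)^L .$$

This tends to zero when $L$ is a sufficiently large multiple of $\sqrt N$.

(b) Let $s=\lceil\log N\rceil$. Enlarge each interval to one of length $2Bc$ with endpoints in $a+Bc\,\mathbb Z$. There are at most $N^L$ choices of enlarged intervals and at most $(bN)^s$ choices of the integers $\tau$ for the $s$ markets.

Fix these choices. For a given market and interval, (10) leaves $O(\tau c+1)=O(\tau c)$ possible values of $k_l$, each at least $\tau/b$. Their reciprocals sum to $O(c)$.

The markets are disjoint and so are the original intervals. The $sL$ anchors are therefore distinct consumers, and the bounds (11) multiply across markets. The probability of the configuration is at most

$$N^L(bN)^s\,N^{sL}\left(\frac{(Cc)^L}{L!}\right)^s\le N^L(bN)^s\left(\frac{CeNc}{L}\right)^{sL}.$$

For large $N$, the last ratio is at most $e^{-3}$. Also $N^L\le e^{sL}$, and $bN\le e^L$ because $L\ge N^{1/4}$. The bound is therefore at most $e^{-sL}\to0$. ∎

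## Appendix B. Proof of Lemma 5

Since $c\ge N^{-3/4}$, we have $\sqrt{\log N/N}\le\sqrt c\le\theta$.

(a) By Theorem 1(i), a gap above $z_0$ lies in $[\alpha,v^*+o(1)]$, where $r''\le-\kappa$. If it has length $d$, then (1), (3) and Lemma 3 at its midpoint give $\kappa Nd^2/8=O(N\sqrt c)$.

(b) There are $O(Nc)$ markets priced in $[p_1,p_1+c]$. Let $n$ be the largest number of buyers in any of them. By Lemma 2, $Z$ misses $I=(p_1+c,p_1+a/n)$. Since $p_m>p_1+c$, the interval $I$ lies below $p_m$. Every consumer in $I$ buys in one of these markets, so $\#I=O(Ncn)$. If $n\le c^{-1/2}$, then (1) gives $\#I\ge\kappa N/n$. Whether or not $n\le c^{-1/2}$, one of these markets therefore has profit at least a constant times $c^{-1/2}$.

By Lemmas 1(c) and 4(a), the records of that market form $O(\sqrt N)$ intervals of total length $O(\sqrt c)$. By the record condition, $Z\cap[p_1,b]$ is covered by $O(\sqrt N)$ intervals of total length $O(\sqrt c+c\sqrt N)=O(\theta)$. By (1), these hold $O(N\theta+\sqrt N\log N)=O(N\theta)$ consumers.

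(c) Take $z<z'$ in $Z$, both at least $z_0$, with $z'-z\asymp\sqrt\theta$. By (1) and (b), the number of buyers in $[z,z')$ is $Nf(z)(z'-z)+O(N\theta)$. The same number equals

$$\sum_{p_i\le z}\big(D_i(z)-D_i(z')\big)+\sum_{z<p_i<z'}\big(R_i/p_i-D_i(z')\big).$$

By (2), it lies between $\rho(z)(1/z-1/z')$ and $\rho(z')(1/z-1/z')$, up to $O(N\sqrt c)$. Dividing by $1/z-1/z'$ gives

$$\rho(z)-O(N\sqrt\theta)\le Nz^2f(z)\le\rho(z')+O(N\sqrt\theta).$$

By (a), such pairs exist within $O(\sqrt\theta)$ of $x$ on each side. Since $\rho$ is nondecreasing and $x^2f(x)$ is Lipschitz, the claim follows. ∎

## Appendix C. Proof of Lemma 6

Let $\Phi(s)=1-F(1/s)=s\,r(1/s)$ on $[1/b,1/a]$, and let $s^*=1/v^*$. Then $\Phi'>0$ and $\Phi''(s)=s^{-3}r''(1/s)$. So $\Phi''$ is negative and bounded away from zero on a neighborhood of $[s^*,1/x]$. Moreover,

$$\Phi(s^*)=\pi^*s^*,\qquad \Phi'(s^*)=\pi^*,\qquad \Phi(s)\le\pi^*s-\kappa(s-s^*)^2 .$$

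Put $s_l=(k_l+3)/t$. Then $s_0=s^*+o(h)$ and $s_l-s_{l-1}\asymp\omega h$.

(a) By construction, $0\le M(k_l+3)-H(k_l)<T$ for all $l$. By (1), the sampling error in an increment of $M$ over a length $O(T)$ is $O(\sqrt\omega\,Nh^2)$. Divided by $T$, this is $O(\omega^{5/2}\log N)=o(\nu h)$. Hence, for $l\ge1$,

$$\mu_l=\nu\left(\frac{\Phi(s_l)-\Phi(s_{l-1})}{s_l-s_{l-1}}+o(h)\right).$$

Also $\mu_0=D(v^*)/k_0+O(1)=\nu(\pi^*+o(h))$. Strong concavity of $\Phi$ now gives $\mu_l-\mu_{l+1}\asymp\nu\omega h\asymp\omega^4\log N$ for $0\le l<L$. Since $\Phi'>0$, we have $\mu_L>0$.

(b) For $k_0\le k\le K$, rounding, curvature and sampling together contribute

$$|H(k)-M(k+3)|=O\big(T+N\omega^2h^2+\sqrt\omega\,Nh^2\big)=o(\nu).$$

For $k\le k_0$, put $y=(k_0-k)/t$. If $s_0-y<1/b$, then $M(k+3)=0\le H(k)$. Otherwise, $H(k_0)=M(k_0+3)$ and (1) give

$$H(k)-M(k+3)=N\big[\Phi(s_0)-\Phi(s_0-y)-(\pi^*+o(h))y\big]+O\big(N\sqrt{yh^3}+\log N\big).$$

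The bracket is at least $\kappa y^2/2-o(h^2)$. Minimizing over $y$ shows that the right side is at least $-O(Nh^2)=-o(\nu)$. For $k\ge k_0-4$, the bracket is $o(y)$ and $Ny\le4\nu$, so the right side is $o(\nu)$. ∎
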